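# On the Depth of Complexity Measures for Multi-Agent Decision Making: From Two Quantifiers to the Full Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent and hidden-reward decision making, the Decision-Estimation Coefficient (DEC) determines the number of rounds needed for risk $\varepsilon$ only up to a factor of roughly $1/\varepsilon$. Foster, Foster, Golowich and Rakhlin (2023) showed that measures built from rewards and pairwise $f$-divergences cannot remove this gap. We ask how complicated a measure must be to remove it. We allow any formula made of nested minima and maxima over polynomially described objects, with arbitrary functions in between. We prove the following.

- Two levels of nesting suffice to tell "$T$ rounds are enough" from "$\widetilde O(T/\varepsilon)$ rounds are not". Replacing the second budget by $T/(100\varepsilon)$ requires $\Theta(T)$ levels. Up to a constant, this is the depth of the dynamic program for the minimax risk itself.
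- The lower bound is unconditional. A single random pair of two-player zero-sum game classes, with sample complexities a factor $\Omega(1/\varepsilon)$ apart, receives exactly the same value from any given shallow formula with high probability.

The proof embeds an Arthur–Merlin game in the learning problem and establishes a switching lemma for it.

## 1 Introduction

A complexity measure replaces an optimization over all learning algorithms by a short expression in the model class. For a single agent who observes its reward, the DEC (Foster et al., 2021; Foster, Golowich and Han, 2023) does this with only logarithmic loss whenever the model class has polynomial size.

Foster, Foster, Golowich and Rakhlin (2023), henceforth FFGR, found that the picture changes with two agents, or with one agent whose reward is hidden. Their upper and lower bounds on sample complexity differ by a factor of about $1/\varepsilon$. They also exhibited two instances with the same rewards and the same pairwise Hellinger distances whose sample complexities are roughly $1/\varepsilon$ and $1/\varepsilon^2$.

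That barrier restricts the information a measure may use. It leaves room for measures that compare many models at once, use other divergences, or look several rounds ahead. Some restriction is unavoidable, since the minimax risk characterizes itself. We therefore ask whether any measure lies usefully between the DEC and the minimax risk.

**Contributions.** We count the nested optimizations in a measure's definition and call this number its *depth*.

- **A barrier for all shallow measures.** Improving on the DEC by more than logarithmic factors requires depth $\Omega(T)$, where $T$ is the horizon. We assume nothing about divergences, symmetry or computability.
- **A matching upper bound.** Depth $T+2$ suffices to approximate the minimax risk. More generally, we determine up to constants how depth trades off against the size of the objects being optimized.
- **Equilibrium learning.** The barrier holds for Nash, correlated and coarse correlated equilibria of two-player zero-sum games.

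### 1.1 Hidden-reward and multi-agent decision making

We use finite versions of the two frameworks of FFGR.

An instance $\mathscr H$ of the *hidden-reward* framework (HR-DMSO) has a set $\Theta$ indexing the models, a decision set $\Pi$, and an observation set $\mathcal O$. Model $\theta$ assigns to each decision $\pi$ an observation law $M_\theta(\pi)\in\Delta(\mathcal O)$ and a value $f_\theta(\pi)\in[0,1]$. The loss of $\pi$ is
$$g_\theta(\pi)=\max_{\pi'}f_\theta(\pi')-f_\theta(\pi).$$
The learner knows $\mathscr H$ but not $\theta$. It adaptively plays $T$ decisions, sees a draw from $M_\theta(\pi)$ after each, and outputs $\widehat\pi$. The minimax risk is
$$\mathfrak M(\mathscr H,T)=\inf_{\text{learner}}\ \max_{\theta}\ \mathbb E\,g_\theta(\widehat\pi).$$

In the *multi-agent* framework (MA-DMSO), a model assigns to each pure action profile a joint law of the players' rewards and an observation. A centralized learner plays mixed profiles, and sees the sampled profile, the rewards and the observation. The loss of its output is the sum of the players' best deviation gains, where not deviating is always an option.

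### 1.2 Complexity measures as min-max formulas

We call $(\Theta,\Pi,\mathcal O)$ the *frame* of an instance. The *size* of the frame is $\max\{|\Theta|,|\mathcal O|,\log_2|\Pi|\}$. The *column* of a decision $\pi$ is
$$\big(M_\theta(\pi),\,f_\theta(\pi),\,g_\theta(\pi)\big)_{\theta\in\Theta}.$$
It records everything about $\pi$ under all models.

**Definition 1.1 (Formula).** Fix a frame and an integer *width* $s\ge2$. The following are real-valued functions of an instance on that frame.

1. A *formula of depth $0$* is any function of at most $s$ fixed columns.
2. A *gate of depth $d\ge1$* is the maximum or the minimum of at most $2^s$ formulas of depth $d-1$.
3. A *formula of depth $d\ge 1$* is any function of at most $s$ columns and at most $s$ gates of depth $d$.

A gate optimizes over an arbitrary $s$-bit object, such as a discretized prior, a set of models, or a list of decisions. The functions in items 1 and 3 are unrestricted. Already at depth $0$, a formula can compute the exact minimax risk, at any horizon, of a learner confined to $s$ given decisions.

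### 1.3 Overview of results

**Theorem 1.1 (Informal version of Theorem 2.2).** *Consider frames of size $\mathrm{poly}(T/\varepsilon)$ and formulas of sufficiently large polynomial width. A formula must distinguish instances with $\mathfrak M(\mathscr H,T)\le\varepsilon/100$ from instances with $\mathfrak M(\mathscr H,T')\ge\varepsilon$.*

- *If $T'\gtrsim (T/\varepsilon)\log^3(T/\varepsilon)$, depth $2$ suffices.*
- *If $T\le T'\le T/(100\varepsilon)$, depth $\Theta(T)$ is necessary and sufficient.*

The first item is the DEC guarantee of FFGR in our language. The lower bound in the second item is our main result. Taking $T\approx1/\varepsilon$ gives the gap between $1/\varepsilon$ and $1/\varepsilon^2$ found by FFGR, now against all polynomial-width formulas of depth up to a constant times $1/\varepsilon$.

**Earlier barriers.** The closest results are Theorems 3.3 and 3.4 of FFGR, which fix one $f$-divergence and match it on all pairs of models. Our two hidden-reward instances have identical observation laws, so every divergence agrees on them. Only the rewards differ, and shallow formulas cannot detect the difference.

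Ben-David et al. (2019) introduced *finite-character* dimensions, and Brukhim et al. (2025) showed that none characterizes bandit learnability. Such a dimension is one maximization over witnesses, so with witnesses of bounded size it has depth $1$. The computational hardness result of Brukhim et al. concerns running time and assumes $\mathrm{RP}\ne\mathrm{NP}$.

On the positive side, Chen et al. (2024) gave refined quantile-based lower bounds, and Chen and Rakhlin (2025) obtained nearly matching bounds for metric losses. Xu (2026) works with a Bellman recursion through all $T$ rounds. For general hidden rewards, our result shows that a recursion of about this length cannot be avoided.

**Techniques.** The learner plays Merlin in a $T$-round game, and the observation noise plays Arthur. Each observation excludes about an $\varepsilon/T$ fraction of the models. Each accepted transcript is a decision that errs exactly on the models excluded along it.

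In the easy instance, Merlin can force acceptance, which gives zero risk. In the hard instance, every accepted transcript contains at least $T/2$ rare moves by Arthur. The learner is unlikely to observe any of them, so naming such a transcript costs order $\varepsilon$. The rare moves also plant many easy subgames inside the hard game, which is what defeats shallow formulas.

Several ingredients are borrowed.

- Observations that exclude models, and the embedding into zero-sum games, come from FFGR.
- Aiello, Goldwasser and Håstad (1990) used small-depth circuit methods to prove lower bounds for many-round Arthur–Merlin games. The converse idea of trading rounds for message length appears in Babai and Moran (1988).
- Our switching lemma follows Håstad (1986), with Razborov's encoding argument (see Beame, 1994) and random projections as in Rossman, Servedio and Tan (2015). Mantri (2026) recently applied projections to a coupled pair of inputs on a tree in a quantum setting.

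We add the connection to sample complexity, and a lower bound for a game that stays sound when a constant fraction of Arthur's moves is fabricated. This robustness keeps the full factor $1/\varepsilon$ up to depth $\Omega(T)$.

### 1.4 Preliminaries

For $\mu\in\Delta(\Theta)$, let $M_\mu=\sum_\theta\mu(\theta)M_\theta$. Write $D_{\mathsf H}^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$. The constrained DEC is
$$\mathsf{dec}_r(\mathscr H,\mu)=\inf_{p,p'\in\Delta(\Pi)}\max_\theta\Big\{\mathbb E_{\pi\sim p}\,g_\theta(\pi)\ :\ \mathbb E_{\pi\sim p'}D_{\mathsf H}^2(M_\theta(\pi),M_\mu(\pi))\le r^2\Big\},$$
where an empty maximum is $0$. Set $\mathsf{dec}_r(\mathscr H)=\sup_\mu\mathsf{dec}_r(\mathscr H,\mu)$.

We use Theorems 3.1 and 3.2 of FFGR in the following form, and only for the depth-$2$ upper bound. There is an absolute constant $c_0\in(0,1]$ such that for $T\ge2$ and $\zeta\in(0,1/10)$,
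$$\mathfrak M(\mathscr H,T)\le\mathsf{dec}_r(\mathscr H)+\zeta\quad\text{if}\quad r\ge16\sqrt{\lceil\log(2/\zeta)\rceil\log(|\Theta|/\zeta)/T},\tag{1}$$
$$\mathfrak M(\mathscr H,T)\ge\tfrac16\,\mathsf{dec}_r(\mathscr H)\quad\text{if}\quad r^2\,T\log T\le c_0\,\mathsf{dec}_r(\mathscr H).\tag{2}$$

### 1.5 Organization

Section 2 states the results for hidden rewards, and Section 3 transfers the barrier to games. Appendix A contains the switching lemma. Appendices B and C contain the remaining proofs.

## 2 HR-DMSO: Upper and lower bounds on depth

### 2.1 Two formulas

Up to a constant factor in the radius, the DEC has depth $2$.

**Proposition 2.1.** *For every frame and every $r\in(0,1]$, there is a formula $\mathsf C_r$ of depth $2$ and width $O(|\Theta|\log(2|\Pi|/r))$ such that $\mathsf{dec}_{r/2}\le\mathsf C_r\le\mathsf{dec}_r$.*

At the other extreme, dynamic programming gives a deep formula for the minimax risk.

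**Proposition 2.2.** *For every frame, every integer $k\in[1,T]$ and every $\xi\in(0,1)$, the function $\mathfrak M(\cdot,T)$ is within $\xi$ of a formula of depth $\lceil T/k\rceil+2$ and any width*
$$s\ge\max\big\{T+1,\ \ k|\mathcal O|^k\log_2(2|\Pi|),\ \ |\Theta|\log_2(3/\xi)\big\}.$$

**Remark 2.1 (Other measures).** Once the prior is restricted to a grid, the depth bound in Proposition 2.1 uses only that $p$ and $p'$ enter through polynomially many expectations. It therefore applies with any other divergence, among any number of models. It also applies to Bayesian information ratios (Russo and Van Roy, 2018) with any potential on the posterior over $\Theta$. Adding $k$ rounds of exact lookahead to such a measure adds $O(k)$ to its depth.

### 2.2 An indistinguishable pair

**Theorem 2.1 (Main lower bound).** *Let $T,b\ge2$ be integers and let $\varepsilon\in(0,1/100]$. There is a frame with*
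$$|\Theta|,|\mathcal O|\le\mathrm{poly}(bT/\varepsilon),\qquad\log|\Pi|=O\big(bT^3\log(b/\varepsilon)\big),$$
*and a random pair $(\mathscr H_{\rm easy},\mathscr H_{\rm hard})$ of instances on it, with the following properties.*

1. *The two instances have the same observation laws.*
2. *With probability one, $\mathfrak M(\mathscr H_{\rm easy},T)=0$, while $\mathfrak M(\mathscr H_{\rm hard},T')\ge\frac32\varepsilon$ for all $T'\le T/(100\varepsilon)$.*
3. *If $\mathsf C$ is a formula whose depth $d$ and width $s$ satisfy*
$$(d+1)\,\big\lceil\log_b(s^2d+s)\big\rceil\le T/2,\tag{3}$$
*then $\mathsf C(\mathscr H_{\rm easy})=\mathsf C(\mathscr H_{\rm hard})$ with probability at least $1-2^{-T}$.*

**Understanding the bound.** The law of the pair does not depend on the formula. Hence any list of fewer than $2^T$ formulas satisfying (3) agrees on one fixed pair, and so does every function of the list. Combining measures, or evaluating them at many scales, does not help. If a measure is within $\xi$ of a formula on the list, its two values differ by at most $2\xi$.

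Allowing slack polynomial in $\log|\Pi|$ does not help either. For constant depth and width $\mathrm{poly}(1/\varepsilon)$, take $b=2$ and $T=O(\log(1/\varepsilon))$. Then $\log|\Pi|=O(\log^4(1/\varepsilon))$, and the gap is still $\Omega(1/\varepsilon)$.

### 2.3 The optimal depth

A formula $\mathsf C$ *separates at* $(T,T',\varepsilon)$ if $\mathsf C(\mathscr H)<\mathsf C(\mathscr H')$ for all instances on its frame with $\mathfrak M(\mathscr H,T)\le\varepsilon/100$ and $\mathfrak M(\mathscr H',T')\ge\varepsilon$.

**Theorem 2.2.** *There are absolute constants $\kappa,C$ for which the following holds. Let $T\ge2$, $\varepsilon\in(0,1/100]$, $n=\lceil T/\varepsilon\rceil$ and $s\ge n^{4\kappa}$. Let $D$ be the least depth such that every frame of size at most $n^\kappa$ has a width-$s$ formula of that depth separating at $(T,T',\varepsilon)$.*

1. *If $T'\ge C(T/\varepsilon)\log^3n$, then $D\le2$.*
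2. *If $T\le T'\le T/(100\varepsilon)$, then*
$$D+1=\Theta\Big(1+\frac{T\log n}{\log s}\Big).$$

A measure that improves on the DEC by more than logarithmic factors thus needs depth $\Omega(T)$ at polynomial width. At constant depth it must optimize over objects of $n^{\Omega(T)}$ bits. Up to the constant in the exponent, that is the description length of an entire learning algorithm.

## 3 MA-DMSO: Implications for equilibrium learning

For a game instance, columns are indexed by pure action profiles. A column lists the joint law of rewards and observation at that profile under every model. Definition 1.1 is otherwise unchanged.

**Theorem 3.1.** *Let $T,b,\varepsilon$ be as in Theorem 2.1. There is a random pair $(\mathscr M_{\rm easy},\mathscr M_{\rm hard})$ of two-player zero-sum instances with rewards in $[-1,1]$ and $\mathrm{poly}(bT/\varepsilon)$ models such that:*

1. *For each of Nash, correlated and coarse correlated equilibrium, $\mathfrak M(\mathscr M_{\rm easy},T)=0$ and $\mathfrak M(\mathscr M_{\rm hard},T')\ge\varepsilon$ for all $T'\le T/(100\varepsilon)$.*
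2. *Each formula satisfying (3) takes the same value on both instances with probability at least $1-2^{-T}$.*

**Remark 3.1 (Scope).** Our results concern the risk of the final decision, in the worst case over instances. They do not address regret, and they leave room for shallow characterizations of structured subclasses.

## A Technical tools: a switching lemma

An *alternating forest* is a finite rooted forest whose levels alternate between *positions* and *queries*. All roots and leaves are positions. Each non-root position is declared either *frozen* or *free*.

Every query $q$ carries a bit $\alpha_q$, and every non-root position $u$ carries a bit $\beta_u$. Write $\omega=(\alpha,\beta)$. Input bits $z$ at the roots propagate downward by
$$z_q=z_{\mathrm{par}(q)}\wedge\alpha_q,\qquad z_u=z_{\mathrm{par}(u)}\vee\beta_u.\tag{4}$$
The bits of $\omega$ are independent, with

- $\mathbb P(\alpha_q=1)=\eta\le1/2$;
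- $\beta_u=0$ if $u$ is frozen;
- $\delta\le\mathbb P(\beta_u=1)<1$ if $u$ is free.

A *term* prescribes the values of $z$ at some of the leaves.

**Lemma A.1.** *Suppose every root-to-leaf path has at most $T$ queries and at least $\ell\ge1$ free positions. Fix integers $b,t\ge1$ and $1\le w\le b^\ell$, and an ordered list of terms, each involving at most $w$ leaves. Put*
$$\rho=8T(w+1)^{b+1}\,\eta/\delta^b.$$
*With probability at least $1-\rho^t$ over $\omega$, the first satisfied term (or the fact that there is none) is determined by a decision tree of depth less than $t$ in the root bits.*

**Proof.** Call a node *live* if all $\alpha$-bits are $1$ and all $\beta$-bits are $0$ on the path from its root to it, inclusive. A live leaf equals its root bit. Any other leaf is a constant, determined by the last node on its path with $\alpha=0$ or $\beta=1$.

*Cuts.* A *cut* $(q,A)$ consists of a live query $q$ and a set $A$ of at most $b$ live, free children of $q$. Applying it sets $\alpha_q=0$ and sets $\beta_u=1$ for $u\in A$. Live leaves at or below $A$ become the constant $1$. The other live leaves below $q$ become the constant $0$. No other leaf changes. A cut multiplies the probability of $\omega$ by at least $\delta^b/(2\eta)$.

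A term $\tau$ is *viable* at a root $v$ if some sequence of cuts in the tree of $v$, followed by some value of $z_v$, meets all prescriptions of $\tau$ in that tree. The sequence may be empty. By definition, a cut never makes a non-viable term viable.

A cut $(q,A)$ is *anchored* in $\tau$ if $q$ and each element of $A$ lie on paths from the root to leaves of $\tau$.

**Claim.** *If $\tau$ is viable at $v$ and has a live leaf below $v$, then some cut in the tree of $v$ is anchored in $\tau$ and leaves $\tau$ viable at $v$.*

To prove the claim, take a sequence of cuts and a root bit that witness viability. Delete each cut whose query has no leaf of $\tau$ below it. From the remaining sets $A$, delete each node with no leaf of $\tau$ at or below it. This changes no bit on a path to a leaf of $\tau$. So the result is still a valid witness, and all its cuts are anchored. If a cut remains, take the first one.

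Otherwise, the root bit alone satisfies $\tau$ in this tree. Let $\Lambda\neq\emptyset$ be the set of live leaves of $\tau$ below $v$. If the root bit is $0$, use the cut $(q,\emptyset)$ for any query $q$ above a leaf of $\Lambda$. With root bit $0$, this changes no leaf value.

Suppose the root bit is $1$. Let $K$ be the union of the paths from $v$ to $\Lambda$. All nodes of $K$ are live. It suffices to find a query $q\in K$ that has at most $b$ children in $K$, all of them free. Taking these children as $A$ then keeps every leaf of $\Lambda$ at $1$.

If no such query exists, walk down $K$ from $v$ as follows.

- At a position, move to any child in $K$.
- At a query with a frozen child in $K$, move to that child.
- Any other query has more than $b$ children in $K$. Move to the one with the fewest leaves of $\Lambda$ at or below it.

Each time the walk enters a free position, the number of leaves of $\Lambda$ at or below it falls by a factor of at least $b+1$. This happens at least $\ell$ times, so $|\Lambda|\ge(b+1)^\ell>w$. This contradiction proves the claim.

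*The decision tree.* Let $\sigma$ be a partial assignment of the root bits. A term is *open* for $(\omega,\sigma)$ if it is satisfied in the tree of every assigned root and viable at every unassigned root. Starting from the empty assignment, repeat these steps.

1. Find the first open term $\tau$. If there is none, output "none".
2. Let the *batch* consist of the unassigned roots that have a live leaf of $\tau$ below them.
3. If the batch is empty, output $\tau$. Otherwise read all its root bits, in a fixed order, and extend $\sigma$.

A term that is not open fails under every completion of $\sigma$. If the batch is empty, the leaves of $\tau$ below unassigned roots are constants that no cut can change, so viability means that they satisfy $\tau$. The output is therefore correct.

*Encoding.* Call $\omega$ *bad* if some run reads at least $t$ roots. For each bad $\omega$, fix such a run and stop it after $t$ roots. It has batches $1,\dots,k$, the last possibly truncated. Let $\tau_i$ be the term of batch $i$, and let $\sigma_i$ be the assignment before that batch.

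For each root of batch $i$, choose a cut by applying the claim to $\tau_i$. These $t$ cuts lie in distinct trees. Let $\omega_i$ be $\omega$ with the cuts of batches $i,\dots,k$ applied.

Then $\tau_i$ is the first open term for $(\omega_i,\sigma_i)$. Indeed, trees of assigned roots are uncut and cuts do not create viability, so earlier terms are still not open. The term $\tau_i$ stays viable in batch $i$ by the claim. It also stays viable at the roots of later batches, because it has no live leaves below them.

For each of the $t$ roots, with term $\tau_i$ and cut $(q,A)$, record:

- a leaf of $\tau_i$ below $q$, and the level of $q$ (at most $wT$ choices);
- one leaf of $\tau_i$ at or below each element of $A$ (at most $(w+1)^b$ choices);
- the value read at the root, and whether the root ends its batch ($4$ choices).

Leaves are recorded by their index within $\tau_i$. From $(\omega_i,\sigma_i)$ we recover $\tau_i$. The records then identify the cuts and answers of batch $i$, which give $(\omega_{i+1},\sigma_{i+1})$. So $\omega_1$ and the records determine $\omega=\omega_{k+1}$.

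Since $\mathbb P(\omega)\le(2\eta/\delta^b)^t\,\mathbb P(\omega_1)$, summing over bad $\omega$ gives
$$\mathbb P(\text{bad})\le\big(4T(w+1)^{b+1}\big)^t\,(2\eta/\delta^b)^t=\rho^t.\qquad\blacksquare$$

## B Proofs for Section 2

### B.1 The construction

**Parameters.** Set
$$m=\lceil T/2\rceil,\qquad B=\Big\lfloor\frac m{4\varepsilon}\Big\rfloor,\qquad\delta=\frac1{2mB},\qquad\eta=\frac{\delta^b}{64\,T^2\,2^T\,b^{T(b+1)}},$$
$$W=\eta^{-2T},\qquad L=\lceil30\,T\ln W\rceil,\qquad N=12B^2L.$$
Note that $W$ is an integer. Since $\varepsilon\le1/100$,
$$B\ge25m,\qquad B\ge\frac T{10\varepsilon},\qquad\frac mB\ge4\varepsilon.\tag{5}$$
Also $W^{1/4}\ge1/\eta\ge64TB$ and $\ln W\le2W^{1/4}$. It follows that
$$L\le W^{1/2}\le W\eta^m,\qquad LB\le W,\qquad N\le12W,\qquad e^{-L/6}\le W^{-5T}.\tag{6}$$

**The tree.** The root is a position. Each non-leaf position has $W$ children, which are queries. Each query has $LB$ children, which are positions indexed by $[L]\times[B]$. Every root-to-leaf path contains exactly $T$ queries. By (6), the tree has $Z\le2W^{2T}$ nodes.

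**Sets of models.** Let $\Theta=[N]$, with uniform measure $\nu$. For each query $q$ and each $a\in[L]$, we choose a map $h_{q,a}:\Theta\to[B]$. If $u$ is the child of $q$ with index $(a,i)$, put $S_u=h_{q,a}^{-1}(i)$.

**Lemma B.1.** *The maps can be chosen so that they separate the points of $\Theta$ and, for all distinct non-root positions $u,u'$,*
$$0.9/B\le\nu(S_u)\le1.1/B,\qquad\nu(S_u\cap S_{u'})\le2/B^2.$$

**Proof.** Choose all values independently and uniformly. The size $|S_u|$ is binomial with mean $12BL\ge300L$. By Chernoff's bound, the first condition fails for $u$ with probability at most $2e^{-L}$.

Sets that come from the same map are disjoint. For sets from different maps, $|S_u\cap S_{u'}|$ is binomial with mean $12L$, so the second condition fails with probability at most $e^{-4L}$.

Some pair of points is unseparated with probability at most $N^2B^{-W}$. By (6), $(2Z+Z^2)e^{-L}+N^2B^{-W}<1$. $\blacksquare$

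**The instances.** The decisions are the queries, the leaves, and one *guess* for each element of $\Theta$. The observation set is $([L]\times[B])\cup\{\perp\}$.

Leaves and guesses always return $\perp$. Under model $\theta$, a query $q$ returns $(a,i)$, where $a$ is uniform on $[L]$ and $i$ is uniform on $[B]\setminus\{h_{q,a}(\theta)\}$. We identify this observation with the corresponding child $u$ of $q$. Its probability is
$$\frac{\mathbb 1\{\theta\notin S_u\}}{L(B-1)}.\tag{7}$$

Given a vector $x$ of bits indexed by the leaves, define the instance $\mathscr H(x)$ by $f_\theta=1-g_\theta$, with the following losses.

- Queries, and leaves $u$ with $x_u=0$, have loss $1$.
- The guess $\theta'$ has loss $\mathbb 1\{\theta'\ne\theta\}$.
- A leaf $u$ with $x_u=1$ has loss $1$ if $\theta\in S_{u'}$ for some non-root position $u'$ on its path (including $u$), and loss $0$ otherwise.

The correct guess has value $1$, so $g_\theta$ is the loss in the sense of Section 1.1. The observation laws do not depend on $x$, and each column depends on at most one bit of $x$.

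Finally, $\ln W=O(bT^2\log(b/\varepsilon))$ and $|\Pi|\le Z+N$. This gives the size bounds of Theorem 2.1.

**Random labels.** Give the non-root nodes independent labels.

- Each query gets $\lambda_q\in\{0,\dots,m\}$, with $\mathbb P(\lambda_q\le j)=\eta^{m-j}$.
- Each position gets $\gamma_u\in\{1,\dots,m,\infty\}$, with $\mathbb P(\gamma_u=j)=\delta$ for each finite $j$.

Call $u$ *marked* if $\gamma_u<\infty$. For $0\le j\le m$, define counters by $c^j(\text{root})=j$ and
$$c^j(q)=\max\{c^j(\mathrm{par}(q)),\lambda_q\},\qquad c^j(u)=c^j(\mathrm{par}(u))-\mathbb 1\{\gamma_u\le c^j(\mathrm{par}(u))\}.$$
For each leaf $u$, set $x^j_u=\mathbb 1\{c^j(u)=0\}$.

Let $\mathcal E$ be the event that every non-leaf position has a child with $\lambda_q=0$, and every query has at most $L$ marked children. At a given position, the first requirement fails with probability at most $e^{-W\eta^m}\le e^{-L}$. At a given query, the number of marked children is binomial with mean $L/2$, so the second fails with probability at most $e^{-L/6}$. Hence
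$$\mathbb P(\mathcal E)\ge1-Ze^{-L/6}\ge1/2.\tag{8}$$

### B.2 The minimax risks

**Lemma B.2.** *On $\mathcal E$, we have $\mathfrak M(\mathscr H(x^0),T)=0$, and $\mathfrak M(\mathscr H(x^m),T')\ge\frac32\varepsilon$ for all $T'\le T/(100\varepsilon)$.*

**Proof.** In $\mathscr H(x^0)$, start at the root, play a child with $\lambda_q=0$, move to the observed position, and repeat. The counter stays at $0$. After $T$ rounds the learner is at a leaf $u$ with $x^0_u=1$. By (7), the true model lies in none of the sets along the path. Outputting $u$ has loss $0$.

Now fix any learner for $\mathscr H(x^m)$ with $T'$ rounds. By (5), $T'\le B/10$. Let $\mathbb P_0$ be the law of its run when every query returns a uniformly random child. Let $U$ be the union of the sets $S_u$ over the observed positions $u$.

By (7), the density of the run under model $\theta$ with respect to $\mathbb P_0$ is at least $\mathbb 1\{\theta\notin U\}$. So the learner's risk, averaged over $\theta\sim\nu$, is at least
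$$\mathbb E_0\Big[\nu\big(\{\theta:g_\theta(\widehat\pi)=1\}\setminus U\big)\Big].\tag{9}$$

Under $\mathbb P_0$, each round reveals a marked position with conditional probability at most $1/B$. Hence no marked position is observed with probability at least $0.9$. On that event, we bound the measure in (9) in two cases.

Suppose $\widehat\pi$ is a query, a guess, or a leaf with $x^m_{\widehat\pi}=0$. Since $\nu(U)\le0.11$, the measure is at least $0.89-1/N\ge2\varepsilon$.

Suppose $\widehat\pi$ is a leaf with $x^m_{\widehat\pi}=1$. Along its path the counter goes from $m$ to $0$. It decreases only at marked positions, and only by one. So the path contains $m$ marked positions $u_1,\dots,u_m$, none of which was observed. By Bonferroni's inequality, Lemma B.1 and (5),
$$\nu\Big(\bigcup_{i\le m}S_{u_i}\setminus U\Big)\ \ge\ \frac{0.9\,m}B-\Big(\frac{m^2}2+mT'\Big)\frac2{B^2}\ \ge\ \frac mB\,(0.9-0.04-0.2)\ \ge\ 2\varepsilon.$$

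Thus (9) is at least $1.8\,\varepsilon$. $\blacksquare$

### B.3 Shallow formulas do not see the root counter

**Lemma B.3.** *Let $\mathsf C$ satisfy (3), and let $0\le j<m$. Under the unconditioned law of the labels,*
$$\mathbb P\big(\mathsf C(\mathscr H(x^j))\ne\mathsf C(\mathscr H(x^{j+1}))\big)\le\frac{2^{-T}}{4T}.$$

**Proof.** Put $t=sd+1$, $w=st$ and $\ell=\lceil\log_bw\rceil$. Condition (3) says that $(d+1)\ell\le T/2$. In particular $w+1\le b^T$, so the parameter of Lemma A.1 satisfies
$$\rho\le\frac{2^{-T}}{8T}\le\frac14.$$

*Step 1: reduction to one bit.* Define a *type* $y(v)\in\{0,\dots,m-1\}$ for each node by $y(\text{root})=j$ and
$$y(q)=\max\{y(\mathrm{par}(q)),\lambda_q-1\},\qquad y(u)=y(\mathrm{par}(u))-\mathbb 1\{\gamma_u\le y(\mathrm{par}(u))\}.$$
Define bits
$$\alpha_q=\mathbb 1\{\lambda_q\le y(\mathrm{par}(q))\},\qquad\beta_u=\mathbb 1\{\gamma_u=y(\mathrm{par}(u))+1\}.$$
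Propagate a root bit by (4). We claim that $y(v)+1-z_v$ equals $c^j(v)$ when the root bit is $1$, and equals $c^{j+1}(v)$ when it is $0$.

This holds at the root. For the inductive step, suppose the parent has type $y$, bit $z$ and counter $c=y+1-z$. The cases are as follows.

| Label of the child | Type | Bit | Counter |
|---|---|---|---|
| $\lambda_q\le y$ | $y$ | $z$ | $c$ |
| $\lambda_q\ge y+1$ | $\lambda_q-1$ | $0$ | $\lambda_q$ |
| $\gamma_u\le y$ | $y-1$ | $z$ | $c-1$ |
| $\gamma_u=y+1$ | $y$ | $1$ | $y$ |
| $\gamma_u>y+1$ | $y$ | $z$ | $c$ |

The claim holds in each row. Hence the leaf vector $\big(z_u\cdot\mathbb 1\{y(u)=0\}\big)_u$ equals $x^j$ for root bit $1$ and $x^{j+1}$ for root bit $0$.

*Step 2: conditioning on the types.* Fix all types. This restricts each label to a set determined by the types of its node and of the parent, so the labels remain independent.

If the type rises at a query $q$, then $z_q=0$ for both root bits. Condition on all labels at and below such queries, and delete those nodes. The deleted leaves are now constants. If no leaf remains, we are done. Otherwise, also delete all nodes that have no remaining leaf at or below them.

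At a remaining query of type $y$, we have conditioned on $\lambda_q\le y+1$. Therefore
$$\mathbb P(\alpha_q=1)=\eta^{m-y}/\eta^{m-y-1}=\eta.$$
Call a remaining non-root position *frozen* if the type falls there, and *free* otherwise. A frozen position has $\beta_u=0$. A free position of type $y$ has $\mathbb P(\beta_u=1)=\delta/(1-y\delta)\in[\delta,1)$. The remaining tree is thus an alternating forest of the kind considered in Appendix A.

Along a remaining path, the type starts at $j\le m-1$ and never rises. So the path has at most $m-1$ frozen positions, and at least $T-m+1\ge T/2\ge(d+1)\ell$ free ones.

*Step 3: removing one level of gates at a time.* Number the free positions along each path $1,2,\dots$, and give the root the number $0$. Let $F_0$ be the set of remaining leaves. For $1\le k\le d+1$, let $F_k$ be the set of positions numbered $(d+1-k)\ell$.

Let $G_k$ be the forest with roots $F_k$ and leaves $F_{k-1}$. Each $G_k$ satisfies the hypothesis of Lemma A.1. The bits at the non-root nodes of different forests are independent.

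Unroll $\mathsf C$ into a tree of formulas and gates. It has at most $s\sum_{k<d}(s2^s)^k\le4^{sd}$ gates. Reveal the bits of $G_1,G_2,\dots,G_d$ in order. We maintain the following invariant.

> After $G_1,\dots,G_k$ are revealed, every depth-$k$ formula in $\mathsf C$ is computed by a decision tree of depth at most $w$ in the bits $(z_v)_{v\in F_k}$.

The invariant holds for $k=0$, because each column depends on at most one leaf bit.

Suppose it holds for $k-1$, and consider a gate of depth $k$. Each root-to-leaf path in the decision tree of one of its inputs is a term on $F_{k-1}$ with at most $w$ leaves, and it carries an output value. Sort all these terms by output value, in decreasing order for a maximum and increasing order for a minimum. The value of the gate is that of the first satisfied term.

This list does not depend on the bits of $G_k$. By Lemma A.1, except with probability $\rho^t$, the gate has a decision tree of depth at most $t-1$ on $F_k$.

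Each column now depends on at most one bit of $F_k$. So if all gates of depth $k$ simplify, every depth-$k$ formula has a decision tree of depth at most $s(t-1)+s=w$. The invariant therefore holds for $k=d$, except with probability at most $4^{sd}\rho^{sd+1}\le\rho$.

Finally, apply Lemma A.1 to $G_{d+1}$ and the paths of the decision tree for $\mathsf C$, with $1$ in place of $t$. Except with probability $\rho$, the value of $\mathsf C$ does not depend on the root bit. By Step 1, this means $\mathsf C(\mathscr H(x^j))=\mathsf C(\mathscr H(x^{j+1}))$. The total failure probability is at most $2\rho$, whatever was conditioned on in Step 2. $\blacksquare$

### B.4 Putting the pieces together

**Proof of Theorem 2.1.** Draw the labels conditionally on $\mathcal E$. Let $\mathscr H_{\rm easy}=\mathscr H(x^0)$ and $\mathscr H_{\rm hard}=\mathscr H(x^m)$. The size bounds and item 1 were checked in Section B.1, and item 2 is Lemma B.2.

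For item 3, sum Lemma B.3 over $j=0,\dots,m-1$ and use (8). The two values differ with probability at most $2m\cdot2^{-T}/(4T)\le2^{-T}$. $\blacksquare$

**Proof of Proposition 2.1.** Let $\mathcal N$ be an $(r^2/4)$-net of $\Delta(\Theta)$ in $\ell_1$, of size at most $(12/r^2)^{|\Theta|}$. Define
$$\mathsf C_r(\mathscr H)=\max_{\mu\in\mathcal N}\mathsf{dec}_r(\mathscr H,\mu).$$
Clearly $\mathsf C_r\le\mathsf{dec}_r$.

If $\|\mu-\mu'\|_1\le r^2/4$, then $D^2_{\mathsf H}(M_\mu(\pi),M_{\mu'}(\pi))\le r^2/4$ for every $\pi$. By the triangle inequality, for every $p'$, a model that is feasible at radius $r/2$ around $\mu$ is feasible at radius $r$ around $\mu'$. Hence $\mathsf{dec}_{r/2}\le\mathsf C_r$.

For fixed $\mu$, each of $p$ and $p'$ enters the definition only through $|\Theta|$ expectations. By Carathéodory's theorem, we may take both to be supported on a set $I$ of at most $2|\Theta|+2$ decisions. The infimum over $p,p'\in\Delta(I)$ depends only on the columns of $I$, so it is a formula of depth $0$. Minimizing over $I$ and then maximizing over $\mathcal N$ gives depth $2$ and the stated width. $\blacksquare$

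**Proof of Proposition 2.2.** By the minimax theorem, $\mathfrak M(\mathscr H,T)$ is the maximum of the Bayes risk over priors $\mu$. The Bayes risk is $1$-Lipschitz in $\mu$ for the $\ell_1$ norm. So restricting $\mu$ to a $\xi$-net of size at most $(3/\xi)^{|\Theta|}$ loses at most $\xi$.

For a complete history $h=(\pi_i,o_i)_{i\le T}$, put
$$J_\mu(h)=\min_{\pi}\sum_\theta\mu(\theta)\,g_\theta(\pi)\prod_{i\le T}M_\theta(\pi_i)(o_i).$$
This is a gate of depth $1$.

Split the rounds into $\lceil T/k\rceil$ blocks of length at most $k$. For a history $h$ that ends just before a block, let $J_\mu(h)$ be the minimum, over deterministic strategies for that block, of $\sum_{h'}J_\mu(h')$. The sum runs over the at most $|\mathcal O|^k$ extensions of $h$ consistent with the strategy.

There are at most $|\Pi|^{k|\mathcal O|^k}$ strategies, so each block adds one to the depth. The Bayes risk is $J_\mu(\emptyset)$, and maximizing over the net adds one more. $\blacksquare$

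**Proof of Theorem 2.2.** Choose $\kappa\ge2$ large enough that the frame of Theorem 2.1 with $b=n$ has size at most $n^\kappa$.

*Item 1.* Use $\mathsf C_r$ with $r^2=c_0\varepsilon/(4T\log T)$. For large enough $\kappa$, its width is at most $n^{4\kappa}$.

If $\mathsf{dec}_r(\mathscr H)\ge\varepsilon/4$, then (2) gives $\mathfrak M(\mathscr H,T)\ge\varepsilon/24$. So $\mathfrak M(\mathscr H,T)\le\varepsilon/100$ implies $\mathsf C_r(\mathscr H)<\varepsilon/4$.

For large enough $C$, inequality (1) applies at horizon $T'$ with radius $r/2$ and $\zeta=\varepsilon/2$. So $\mathfrak M(\mathscr H',T')\ge\varepsilon$ implies $\mathsf C_r(\mathscr H')\ge\mathsf{dec}_{r/2}(\mathscr H')\ge\varepsilon/2$.

*Item 2, upper bound.* Apply Proposition 2.2 with $\xi=\varepsilon/4$ and $k=\min\{T,\lfloor(\log_ns)/(2\kappa)\rfloor\}$. Both $|\mathcal O|^k$ and $k\log_2(2|\Pi|)$ are at most $\sqrt s$, so width $s$ suffices. Since $\mathfrak M(\mathscr H',T)\ge\mathfrak M(\mathscr H',T')$, the formula separates. Its depth is $O(1+T/\log_ns)$.

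*Item 2, lower bound.* Suppose $d+1\le T/(10\log_ns)$. Then $d\le T\le s$, so $s^2d+s\le s^4$ and
$$\lceil\log_n(s^2d+s)\rceil\le5\log_ns.$$
Thus (3) holds with $b=n$. By Theorem 2.1, no formula of depth $d$ and width $s$ separates on that frame. Hence $D+1>T/(10\log_ns)$, and trivially $D+1\ge1$. $\blacksquare$

## C Proofs for Section 3

**Proof of Theorem 3.1.** We apply the embedding from Theorem 2.2 of FFGR to the pair of Theorem 2.1, and include its short analysis.

Let $V=\lceil T/\varepsilon^2\rceil$. Player 1 chooses $\pi\in\Pi$, and player 2 chooses $j\in\{0,\dots,V\}$. Models are pairs $(\theta,v)\in\Theta\times[V]$. The game is zero-sum and is defined as follows.

- If $j=0$, both rewards are $0$ and the observation is drawn from $M_\theta(\pi)$.
- If $j=v$, player 2 receives $g_\theta(\pi)$ and the observation is $\perp$.
- Otherwise, player 2 receives $-1$ and the observation is $\perp$.

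The column of $(\pi,j)$ is a function of the column of $\pi$. So a formula for the game is a formula of the same depth and width for the hidden-reward instance. This proves item 2.

If $g_\theta(\pi)=0$, then $(\pi,0)$ is a pure Nash equilibrium, and hence an equilibrium of all three kinds. Running the learner of Lemma B.2 with $j=0$ throughout gives $\mathfrak M(\mathscr M_{\rm easy},T)=0$.

Now take any $T'$-round learner for $\mathscr M_{\rm hard}$, and let $\widehat\sigma$ be the distribution over profiles that it outputs. Player 2 can deviate to $v$. So for each of the three notions, the loss is nonnegative and at least
$$\mathbb E_{(\pi,j)\sim\widehat\sigma}\,g_\theta(\pi)-\widehat\sigma(j=v).$$

Simulate this learner in $\mathscr H_{\rm hard}$. Forward the observation whenever $j=0$, and answer as if $j\ne v$ whenever $j\ne0$. At the end, output the first coordinate of a draw from $\widehat\sigma$. By Theorem 2.1, this simulation has risk at least $\frac32\varepsilon$ under some $\theta$.

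By averaging over $v$, some $v\in[V]$ satisfies, in the simulation under this $\theta$,
$$\mathbb P(v\text{ is played})+\mathbb E\,\widehat\sigma(j=v)\le\frac{T'+1}V\le\frac\varepsilon2.$$
The real run under $(\theta,v)$ can be coupled to agree with the simulation unless $v$ is played. Its risk is therefore at least $\frac32\varepsilon-\frac12\varepsilon=\varepsilon$. $\blacksquare$
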